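# Convergence rates of the Dai–Yuan conjugate gradient method at kinks

Claude

*Autonomous unpublished manuscript*

**Summary.** The self-adjusting property of the Dai–Yuan method concerns runs whose gradients are bounded and bounded away from zero. In smooth problems this hypothesis serves only to reach a contradiction, but near a kink it is natural. We ask how the unmodified method with the standard Wolfe line search behaves there. We first show that, if the gradients take finitely many values, the directions satisfy a uniform angle condition. We deduce that on every continuous piecewise affine function, convex or not, each run with values bounded below converges R-linearly to a Clarke stationary point. For functions with finitely many $C^{1,1}$ pieces we prove a dichotomy: under the above bounds on gradients and values, the values approach their limit either R-linearly or not even at the rate $o(1/k)$. R-linear convergence to a minimizer holds if such a function is weakly convex and sharp, the initial level set is bounded, and the initial value is below an explicit threshold, which is infinite in the convex case. Two examples show that the rate $1/k$ occurs and that the number of pieces must be finite.

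*Mathematics Subject Classification (2020):* 49J52, 65K05, 90C30

## 1. Introduction

This paper studies the conjugate gradient method of Dai and Yuan [9] for the problem

$$(1.1)\quad \min f(x),\quad x\in R^n,$$

when $f$ has kinks. Write $f_k=f(x_k)$, and let $g_k$ be the gradient at $x_k$. The method starts with $d_1=-g_1$ and sets

$$(1.2)\quad x_{k+1}=x_k+\alpha_kd_k,$$

$$(1.3)\quad d_k=-g_k+\beta_kd_{k-1},\qquad \beta_k=\frac{\|g_k\|^2}{d_{k-1}^T(g_k-g_{k-1})},$$

where $\|\cdot\|$ is the Euclidean norm. The steplength is chosen to satisfy the standard Wolfe conditions

$$(1.4)\quad f_{k+1}-f_k\le\delta\alpha_kg_k^Td_k,$$

$$(1.5)\quad g_{k+1}^Td_k\ge\sigma g_k^Td_k,$$

with $0<\delta<\sigma<1$.

Dai [8] found that the method has a self-adjusting property. Suppose that all the directions are downhill and that

$$(1.6)\quad 0<\gamma\le\|g_k\|\le\bar\gamma,\quad\text{for all }k\ge1.$$

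Then, whatever the steplengths, the sufficient descent condition

$$(1.7)\quad r_k=-\frac{g_k^Td_k}{\|g_k\|^2}\ge c$$

holds on any prescribed fraction, less than one, of the iterations, for a suitable $c>0$. Dai compared this with a theorem of Byrd and Nocedal [6] on the BFGS method for uniformly convex functions. He noted that their theorem, unlike his, gives the angle condition

$$(1.8)\quad \cos\theta_k=-\frac{g_k^Td_k}{\|g_k\|\,\|d_k\|}\ge c.$$

If $f$ has a Lipschitz gradient and a bounded level set, no run with Wolfe steps satisfies (1.6), by [9]. On the other hand, (1.6) holds for every infinite run on a piecewise affine function, such as the objective of an $\ell_1$ or Chebyshev fitting problem. This suggests a question. *When (1.6) really holds, does the method also adjust its angle, and how fast does it converge?*

For functions with finitely many smooth pieces, the two parts of the question turn out to have the same answer. In Sect. 2 we show that (1.8) holds at every iteration if the gradients take finitely many values. In Sect. 3 we prove that, on any piecewise affine function, either $f_k\to-\infty$ or the iterates converge R-linearly to a Clarke stationary point. In Sect. 4 the pieces may be curved. Under (1.6), and if $\bar f=\lim f_k$ is finite, we prove that four properties are equivalent: the angle condition, R-linear convergence, the relation $f_k-\bar f=o(1/k)$, and linear growth of $f$ along the iterates. We then verify them for sharp weakly convex functions of this class, given a bounded level set and a low enough initial value. Section 5 contains two examples.

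Much less is known about other classical smooth methods on such problems. Lewis and Overton [16] observed that the BFGS method with (1.4)–(1.5) usually converges linearly on nonsmooth functions, and analyzed special cases such as the Euclidean norm in one and two variables. Certain piecewise linear functions that are unbounded below are treated in [23] for the BFGS method and in [3] for its memoryless version. The gradient method with the same line search can converge to a nonstationary point of a convex function with two affine pieces [2], and the BFGS method can also fail on convex nonsmooth functions [22].

Conjugate gradient methods designed for nonsmooth problems go back to Wolfe [21]. The closest to our subject are the multistep subgradient methods of Krutikov and his coauthors (see [15]) and the method of Bethke, Griewank and Walther [5], for which the limit of a convergent run is shown to be Clarke stationary. Linear rates on sharp problems are known for subgradient methods that use the optimal value, a tuned geometric steplength, or restarts [10, 12, 24]. Bundle methods and methods based on Goldstein subgradients attain linear or nearly linear rates on some problems that are not sharp [11, 17]. The method (1.2)–(1.5) uses no problem constants, restarts or bundle. To our knowledge, it is the first classical smooth method proved to converge linearly, without modification, on all piecewise affine functions that are bounded below.

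## 2. Self-adjusting property of the angle

We call $f:R^n\to R$ *piecewise smooth* if it is continuous and there are finitely many functions $\phi_\nu:R^n\to R$ with locally Lipschitz gradients such that, at each $x$, we have $f(x)=\phi_\nu(x)$ for some $\nu$. Such a piece is *active* at $x$. If all the pieces are affine, $f$ is *piecewise affine*.

A piecewise smooth function is locally Lipschitz [20]. Let $\partial_Bf(x)$ be the set of limits of $\nabla f(z)$ as $z\to x$ through points of differentiability. This set-valued map has a closed graph, and $x$ is *Clarke stationary* if $0\in\operatorname{conv}\partial_Bf(x)$; see [7]. Each element of $\partial_Bf(x)$ is the gradient at $x$ of an active piece. Indeed, at a point of differentiability each directional derivative of $f$ agrees with that of an active piece. As $R^n$ is not a finite union of proper subspaces, one piece serves for all directions, and the claim follows by taking limits.

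We allow any choice $g_k\in\partial_Bf(x_k)$. This includes the usual implementation, in which $f$ is differentiable at the iterates and $g_k=\nabla f(x_k)$. If $g_k=0$, the method stops at a stationary point, so we consider only infinite runs with $g_k\ne0$.

In this section the steplengths are arbitrary, and we assume only that each $d_k$ is defined and satisfies $g_k^Td_k<0$. Put

$$(2.1)\quad \lambda_k=-\frac1{g_k^Td_k}>0,\qquad p_k=\lambda_kd_k,\qquad p_0=0.$$

Formula (1.3) gives $g_k^Td_k=\beta_kg_{k-1}^Td_{k-1}$, that is, $\lambda_k\beta_k=\lambda_{k-1}$. Hence for $k\ge1$,

$$(2.2)\quad p_k=p_{k-1}-\lambda_kg_k,\qquad g_k^Tp_k=-1,\qquad \lambda_k=\frac{1+g_k^Tp_{k-1}}{\|g_k\|^2}.$$

Up to a constant factor, this is the variant (3.19)–(3.20) in [8]. It says that $p_k$ is the orthogonal projection of $p_{k-1}$ onto the hyperplane $\{p:g_k^Tp=-1\}$. Thus the directions are produced by Kaczmarz's method, a device that Krutikov and his coauthors have used to design subgradient methods.

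It follows from (2.2) that

$$(2.3)\quad \cos\theta_k=\frac1{\|g_k\|\,\|p_k\|},\qquad r_k=\frac1{1+g_k^Tp_{k-1}},$$

$$(2.4)\quad \|p_k\|^2=\|p_{k-1}\|^2+2\lambda_k-\lambda_k^2\|g_k\|^2.$$

The last relation is the identity (2.8) of [8]. Under (1.6) it yields

$$(2.5)\quad \|p_k\|^2\le\frac k{\gamma^2},\qquad \sum_{i=1}^k\lambda_i\le\frac{2k}{\gamma^2}.$$

The first bound holds because $2\lambda-\lambda^2\gamma^2\le\gamma^{-2}$. The second holds because $0\le\|p_k\|^2\le2\sum\lambda_i-\gamma^2(\sum\lambda_i)^2/k$.

To improve on (2.5) we use the finiteness of the set of pieces. For a finite set $\mathcal A$ of unit vectors, let $\chi\ge1$ be the least number such that

$$(2.6)\quad \|u\|\le\chi\max_{a\in\mathcal B}|a^Tu|,\quad\text{for all nonempty }\mathcal B\subseteq\mathcal A\text{ and all }u\in\operatorname{span}\mathcal B,$$

and put $K(\mathcal A)=(2\chi)^n$.

The first estimate below is a quantitative form of the theorem of Aharoni, Duchet and Wajnryb [1] that successive projections onto finitely many hyperplanes stay bounded; see [4, 18, 19] for extensions. The second is related to the displacement estimates for projections onto subspaces in [13, 14]. We prove both in the form that we need.

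**Lemma 2.1** *Let $u_0,\dots,u_N\in R^n$ and $a_1,\dots,a_N\in\mathcal A$. Suppose that $u_i-u_{i-1}$ is a multiple of $a_i$ and that $|a_i^Tu_i|\le b$ for $1\le i\le N$. Then, with $K=K(\mathcal A)$,*

$$(2.7)\quad \|u_N\|^2\le\|u_0\|^2+K^2b^2,$$

$$(2.8)\quad \|u_N-u_0\|\le2K\Big(b+\max_i\|u_i-u_{i-1}\|\Big).$$

*Proof.* For (2.7), we may cut the sequence at a term of largest norm, and so assume that $\|u_i\|\le\|u_N\|$ for all $i$. Let $\Pi_i$ be the orthogonal projector onto $W_i=\operatorname{span}\{a_{i+1},\dots,a_N\}$, and let $\ell_i=\|\Pi_iu_N\|$. Then $\ell_0\ge\dots\ge\ell_N=0$.

The vectors $u_i$ and $u_N$ have the same component orthogonal to $W_i$. Therefore $\|\Pi_iu_i\|\le\ell_i$ and $\|u_N-u_i\|\le2\ell_i$. For $1\le i\le j\le N$ this gives

$$|a_j^T\Pi_{i-1}u_N|=|a_j^Tu_N|\le b+2\ell_j\le b+2\ell_i.$$

By (2.6), $\ell_{i-1}\le\chi(b+2\ell_i)$, and so $\ell_{i-1}+b\le2\chi(\ell_i+b)$. Moreover, $\ell_{i-1}=\ell_i$ unless $W_{i-1}\ne W_i$, which happens for at most $n$ indices. Thus $\ell_0\le Kb$, and (2.7) follows from $\|u_N\|^2=\|(I-\Pi_0)u_0\|^2+\ell_0^2$.

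For (2.8), let $h=b+\max_i\|u_i-u_{i-1}\|$. Then $|a_i^Tu_i|\le h$ and $|a_i^Tu_{i-1}|\le h$, and these bounds are unchanged if the sequence is read backwards. Define $K_0=0$ and $K_r=2\chi(1+K_{r-1})$. We show by induction on $r$ that $\|u_k-u_j\|\le K_rh$ whenever $j\le k$ and $V=\operatorname{span}\{a_{j+1},\dots,a_k\}$ has dimension at most $r$.

The case $r=0$ is trivial. Let $\dim V=r\ge1$, let $\Pi$ be the orthogonal projector onto $V$, and let $l$ be the largest index for which $a_l,\dots,a_k$ span $V$. For $l\le i\le k$ the induction hypothesis gives $\|u_k-u_i\|\le K_{r-1}h$, whence $|a_i^Tu_k|\le(1+K_{r-1})h$. By (2.6), $\|\Pi u_k\|\le K_rh/2$. Reading the sequence backwards gives the same bound for $\|\Pi u_j\|$. Since $u_k-u_j\in V$, the induction is complete. Finally, $K_n=\sum_{r=1}^n(2\chi)^r\le2K$. $\square$

**Theorem 2.2** *Let (1.2)–(1.3) generate downhill directions, with arbitrary steplengths. Suppose that all the $g_k$ belong to a finite set of vectors whose norms lie in $[\gamma,\bar\gamma]$, where $\gamma>0$. Let $\mathcal A$ consist of these vectors normalized, and let $K=K(\mathcal A)$. Then for every $k\ge1$,*

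$$(2.9)\quad \|p_k\|\le\frac K\gamma,\qquad \cos\theta_k\ge\frac\gamma{K\bar\gamma},\qquad r_k\ge\frac\gamma{\gamma+K\bar\gamma}.$$

*Proof.* Apply (2.7) with $u_i=p_i$, $a_i=g_i/\|g_i\|$ and $b=1/\gamma$, and then use (2.3). $\square$

The situation is quite different if subgradients are combined so as to make $g_k^Td_{k-1}=0$, in imitation of an exact line search. Then (2.4) gives $\|p_k\|^2=\sum_{i\le k}\|g_i\|^{-2}$, and (1.6) forces $\cos\theta_k\to0$.

When the pieces are curved, the gradients near a given point are only close to a finite set. The next lemma accounts for the difference.

**Lemma 2.3** *Let $f$ be piecewise smooth, let (1.2)–(1.3) generate downhill directions, and suppose that (1.6) holds. For each $\bar x\in R^n$ there are constants $\varepsilon_0,C>0$ with the following property. If $0\le j<k$ and $\|x_i-\bar x\|\le\varepsilon\le\varepsilon_0$ for $j<i\le k$, then*

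$$(2.10)\quad \|p_k\|\le\|p_j\|+CE,$$

$$(2.11)\quad \|p_k-p_j\|\le C\Big(E+\max_{j<i\le k}\lambda_i\Big),$$

*where*

$$E=1+\varepsilon\max_{j<i\le k}\|p_i\|+\sum_{i=j+1}^k\lambda_i\|x_i-\bar x\|.$$

*Proof.* Let $L>0$ be a Lipschitz constant of all the $\nabla\phi_\nu$ on the unit ball about $\bar x$, and take $\varepsilon_0=\min\{1,\gamma/(2L)\}$. For $j<i\le k$, write $g_i=\nabla\phi_{\nu_i}(x_i)$ and put $\bar g_i=\nabla\phi_{\nu_i}(\bar x)$. Then $\|g_i-\bar g_i\|\le L\|x_i-\bar x\|$ and $\gamma/2\le\|\bar g_i\|\le2\bar\gamma$. The vectors $a_i=\bar g_i/\|\bar g_i\|$ lie in a finite set that depends only on the pieces and on $\bar x$.

For $j\le i\le k$ define

$$u_i=p_j-\sum_{l=j+1}^i\lambda_l\bar g_l.$$

By (2.2), for $j<i\le k$ we have $\|u_i-p_i\|\le LE$ and $|\bar g_i^Tp_i|\le1+L\varepsilon\|p_i\|\le(1+L)E$. Consequently,

$$|a_i^Tu_i|\le\Big(L+\frac{2(1+L)}\gamma\Big)E,\qquad \|u_i-u_{i-1}\|\le2\bar\gamma\lambda_i.$$

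Both assertions now follow from Lemma 2.1 applied to $u_j,\dots,u_k$. $\square$

## 3. Linear convergence for piecewise affine functions

By a *Wolfe run* we mean an infinite sequence satisfying (1.2)–(1.5) with $\alpha_k\ge0$ and $0\ne g_k\in\partial_Bf(x_k)$. As in [9], all its directions are defined and downhill: if $g_k^Td_k<0$, then (1.5) makes $\beta_{k+1}$ positive, and $g_{k+1}^Td_{k+1}=\beta_{k+1}g_k^Td_k<0$.

If $f$ is bounded below, an admissible step always exists. To see this, let $\alpha_k$ minimize $f(x_k+\alpha d_k)-\delta\alpha g_k^Td_k$ over $\alpha\ge0$. The Clarke derivative of $f$ at $x_{k+1}$ along $d_k$ is then at least $\delta g_k^Td_k$. It equals $g^Td_k$ for some $g\in\partial_Bf(x_{k+1})$, and we may take $g_{k+1}=g$. By (1.5), a zero step is possible only if $\partial_Bf(x_k)$ has more than one element. Our results hold for every admissible choice of steps.

With $t_k=\alpha_k/\lambda_k\ge0$, a Wolfe run satisfies

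$$(3.1)\quad x_{k+1}=x_k+t_kp_k,\qquad f_k-f_{k+1}\ge\delta t_k.$$

Condition (1.5) reads $g_{k+1}^Tp_k\ge-\sigma$. Hence, if $\|g_k\|\le\bar\gamma$ for all $k$, relation (2.2) gives

$$(3.2)\quad \lambda_k\ge\underline\lambda=(1-\sigma)/\bar\gamma^2.$$

For any point $z$ and any $i\ge2$, relations (2.2) and (3.1) show that

$$p_i^T(x_i-z)=p_{i-1}^T(x_{i-1}-z)+t_{i-1}\|p_{i-1}\|^2-\lambda_ig_i^T(x_i-z).$$

Summing, we obtain for $1\le j<k$ the identity

$$(3.3)\quad \sum_{i=j+1}^k\lambda_ig_i^T(x_i-z)=\sum_{i=j}^{k-1}t_i\|p_i\|^2+p_j^T(x_j-z)-p_k^T(x_k-z).$$

This identity will take the place of the Zoutendijk condition, which is not available at a kink.

When $\{f_k\}$ is bounded below, we write $\bar f=\lim f_k$ and $\Delta_k=f_k-\bar f$. If $x_k\to\bar x$, then $f(\bar x)=\bar f$, and for large $i$ every piece that is active at $x_i$ is active at $\bar x$. Expanding the piece whose gradient is $g_i$, we find a constant $L$ such that

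$$(3.4)\quad g_i^T(x_i-\bar x)\ge\Delta_i-\frac L2\|x_i-\bar x\|^2,\quad\text{for all large }i.$$

As usual, convergence is called R-linear if the error is $O(\vartheta^k)$ for some $\vartheta\in(0,1)$.

**Lemma 3.1** *Let $f$ be piecewise smooth. Consider a Wolfe run in which $\{f_k\}$ is bounded below, $\|g_k\|\le\bar\gamma$ and $\|p_k\|\le B$ for all $k$. Then $x_k$ converges to a Clarke stationary point $\bar x$, and*

$$(3.5)\quad \|x_k-\bar x\|\le B\Delta_k/\delta,\quad\text{for all }k\ge1.$$

*Moreover, with $M=4B^2\bar\gamma^2/(\delta(1-\sigma))$, we have for all large $j$ that*

$$(3.6)\quad \Delta_k\le(M+1)\Big(\frac M{M+1}\Big)^{k-j}\Delta_j,\quad\text{for all }k\ge j.$$

*If $f$ is convex, (3.6) holds for every $j\ge1$.*

*Proof.* By (3.1), $\sum_{i\ge k}\|x_{i+1}-x_i\|\le B\Delta_k/\delta$. This proves convergence and (3.5).

By (2.2) and (3.2),

$$\frac{\sum_{i\le k}\lambda_ig_i}{\sum_{i\le k}\lambda_i}=-\frac{p_k}{\sum_{i\le k}\lambda_i}\to0.$$

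The distance from $g_i$ to $\partial_Bf(\bar x)$ tends to zero, and $\sum\lambda_i=\infty$. So the distance from these averages to the compact convex set $\operatorname{conv}\partial_Bf(\bar x)$ also tends to zero. Hence $\bar x$ is Clarke stationary.

Relations (3.4) and (3.5) imply that $g_i^T(x_i-\bar x)\ge\Delta_i/2$ for all $i>j$, if $j$ is large. For convex $f$ this is true for every $j$, by the subgradient inequality. Take $z=\bar x$ in (3.3) and let $k\to\infty$. Using (3.1), (3.2) and (3.5), we get

$$\frac{\underline\lambda}2\sum_{i>j}\Delta_i\le\frac{2B^2}\delta\Delta_j.$$

In terms of $S_j=\sum_{i\ge j}\Delta_i$, this says that $S_{j+1}\le M(S_j-S_{j+1})$. Thus $S_{j+1}\le\frac M{M+1}S_j$ and $S_j\le(M+1)\Delta_j$, and the same holds for all later indices. Since $\Delta_k\le S_k$, relation (3.6) follows. $\square$

**Theorem 3.2** *Let $f$ be piecewise affine, and let $\gamma$, $\bar\gamma$ and $K$ be the constants of Theorem 2.2 for the set of nonzero gradients of its pieces. For every Wolfe run, either $f_k\to-\infty$, or $x_k$ converges R-linearly to a Clarke stationary point. In the second case (3.6) holds for all large $j$ with*

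$$(3.7)\quad M=\frac{4K^2\bar\gamma^2}{\delta(1-\sigma)\gamma^2}.$$

*If in that case $f$ is convex, the limit is a minimizer and (3.6) holds from $j=1$.*

*Proof.* By Theorem 2.2, Lemma 3.1 applies with $B=K/\gamma$ whenever $\{f_k\}$ is bounded below. A Clarke stationary point of a convex function is a minimizer. $\square$

The constant (3.7) depends neither on the starting point nor on the constant terms of the pieces. The theorem also shows that $f_k\to\inf f$ in every Wolfe run on a convex piecewise affine function. So the failure of the gradient method found in [2] cannot occur.

## 4. Convergence properties for piecewise smooth functions

For curved pieces, Lemma 2.3 bounds the directions in terms of the errors $\|x_i-\bar x\|$, while (3.1) bounds these errors in terms of the directions. We first show that the two estimates can be closed as soon as the values converge faster than $1/k$.

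**Lemma 4.1** *Let $f$ be piecewise smooth. Consider a Wolfe run in which $\{f_k\}$ is bounded below and (1.6) holds. If $k\Delta_k\to0$, then $\{p_k\}$ is bounded.*

*Proof.* For $s\ge0$ put

$$D_s=\Delta_{2^s},\qquad \eta_s=2^sD_s,\qquad P_s=\max_{k\le2^{s+1}}\|p_k\|.$$

Then $\eta_s\to0$, and $P_s=O(2^{s/2})$ by (2.5). By (3.1), the steps with $2^s\le k<2^{s+1}$ have total length at most $P_sD_s/\delta$. These bounds are summable, so $x_k$ converges to a point $\bar x$, and

$$(4.1)\quad X_s:=\sup_{k\ge2^s}\|x_k-\bar x\|\le\frac1\delta\sum_{l\ge s}P_lD_l.$$

In Lemma 2.3 take $\varepsilon\le\varepsilon_0$ with $C\varepsilon\le1/2$, and fix $j\ge1$ so that $\|x_i-\bar x\|\le\varepsilon$ for all $i>j$. For $j<k\le2^{s+1}$, relation (2.10) gives

$$\|p_k\|\le\|p_j\|+C+\frac12P_s+C\sum_{i=2}^{2^{s+1}}\lambda_i\|x_i-\bar x\|.$$

By (2.5), the sum of the $\lambda_i$ with $2^m<i\le2^{m+1}$ is at most $2^{m+2}/\gamma^2$. Hence there is a constant $C_1$ such that

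$$(4.2)\quad P_s\le C_1\Big(1+\sum_{m=0}^s2^mX_m\Big),\quad\text{for all }s\ge0.$$

Inserting (4.1) and changing the order of summation, we obtain a constant $C_2$ such that

$$(4.3)\quad P_s\le C_2\Big(1+\sum_{l\ge0}\min\{1,2^{s-l}\}\,\eta_lP_l\Big).$$

For $\tau>0$ let $w_s=2^{s/4}+\tau2^{s/2}$. The number $A_\tau=\sup_sP_s/w_s$ is finite, and summing geometric series shows that

$$\sum_{l\ge0}\min\{1,2^{s-l}\}\,w_l\le8w_s.$$

Choose $l_0$ so that $16C_2\eta_l\le1$ for $l\ge l_0$. Then (4.3) gives $P_s\le C_3+\frac12A_\tau w_s$, where $C_3=C_2(1+\sum_{l<l_0}\eta_lP_l)$ does not depend on $\tau$. As $w_s\ge1$, it follows that $A_\tau\le2C_3$. Letting $\tau\to0$ and using (4.1), we find that

$$(4.4)\quad P_s=O(2^{s/4}),\qquad X_s=O(2^{-3s/4}).$$

Next we use (3.3) with $z=\bar x$, $j=2^s$ and $k=2^{s+1}$. For large $s$, relations (2.5), (3.1), (3.2) and (3.4) give

$$\underline\lambda\,2^sD_{s+1}\le\frac{2L}{\gamma^2}\,2^sX_s^2+\frac1\delta P_s^2D_s+2P_sX_s.$$

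By (4.4), each term on the right is $O(2^{-s/2})$. Thus $D_s=O(2^{-3s/2})$, and (4.1) now yields $X_s=O(2^{-5s/4})$. The right side of (4.2) is therefore bounded. $\square$

The second lemma obtains the rate $o(1/k)$ from a growth condition. Its proof follows the iterates through balls whose radii are proportional to the gap in function value. Inside each ball the convex hull of the gradients stays away from zero, an estimate of the kind used for Goldstein subgradients in [11]. The main point is that a long vector $p_k$ cannot then move far unless some $\lambda_i$ is large, and by (2.4) a large $\lambda_i$ shortens it.

**Lemma 4.2** *Let $f$ be piecewise smooth, and consider a Wolfe run with bounded iterates. Let $f^*$ be a number such that $e_k=f_k-f^*>0$ for all $k$. Suppose that there are constants $\mu>0$ and $\rho\ge0$, an index $j_0$ with $\rho e_{j_0}<2\mu^2$, and points $z_j$, such that for all $i\ge j\ge j_0$,*

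$$(4.5)\quad \mu\|x_j-z_j\|\le e_j,\qquad g_i^T(x_i-z_j)\ge e_i-\frac\rho2\|x_i-z_j\|^2.$$

*Then (1.6) holds for some $\gamma$ and $\bar\gamma$, and $ke_k\to0$.*

*Proof.* Let $\bar\gamma$ be a Lipschitz constant of $f$ on an open ball containing the iterates. Then $\|g_k\|\le\bar\gamma$. Choose $c>0$ so small that

$$\omega=1-2\bar\gamma c-\frac\rho2\Big(c+\frac1\mu\Big)^2e_{j_0}>0.$$

If $i\ge j\ge j_0$ and $\|x_i-x_j\|\le ce_j$, then $e_i\ge(1-\bar\gamma c)e_j$ and $\|x_i-z_j\|\le(c+1/\mu)e_j$. So (4.5) gives $g_i^T(x_j-z_j)\ge\omega e_j$. The case $i=j$ shows that $x_j\ne z_j$. With $v_j=(x_j-z_j)/\|x_j-z_j\|$ and $\kappa=\omega\mu$, we conclude that

$$(4.6)\quad g_i^Tv_j\ge\kappa,\quad\text{whenever }i\ge j\ge j_0\text{ and }\|x_i-x_j\|\le ce_j.$$

In particular $\|g_j\|\ge\kappa$ for $j\ge j_0$, which proves (1.6).

We divide the iterations into blocks. Let $k_1=j_0$. Given $k_s$, let $I_s$ be the longest string of consecutive indices $i$ that starts at $k_s$ and satisfies $\|x_i-x_{k_s}\|\le ce_{k_s}$. Put $Q_s=\|p_{k_s-1}\|$. For $k\in I_s$ and $\Lambda=\sum_{i=k_s}^k\lambda_i$, relations (2.2), (4.6) and (2.4) give

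$$(4.7)\quad \kappa\Lambda\le\|p_k-p_{k_s-1}\|\le\|p_k\|+Q_s,\qquad \|p_k\|^2-Q_s^2\le2\Lambda.$$

It follows that

$$(4.8)\quad \|p_k\|\le Q_s+\frac2\kappa,\qquad \Lambda\le\frac2\kappa\Big(Q_s+\frac1\kappa\Big).$$

By (3.2), the block $I_s$ is finite and has $O(1+Q_s)$ elements. Let $k_{s+1}$ be the first index after it. Since $Q_{s+1}\le Q_s+2/\kappa$, we have

$$(4.9)\quad Q_s=O(s),\qquad k_s=O(s^2).$$

The definition of $k_{s+1}$, together with (3.1) and (4.8), shows that

$$ce_{k_s}<\|x_{k_{s+1}}-x_{k_s}\|\le\frac{Q_s+2/\kappa}\delta\,(e_{k_s}-e_{k_{s+1}}).$$

Therefore

$$(4.10)\quad e_{k_{s+1}}\le e_{k_s}\exp\Big(-\frac{c\delta}{Q_s+2/\kappa}\Big),$$

and (4.9) implies that $e_k\to0$.

Let $\eta=c\delta/3$. We claim that there is a number $Q$ such that

$$(4.11)\quad Q_{s+1}\le Q_s+\eta,\quad\text{whenever }Q_s\ge Q.$$

If not, there is a subsequence of blocks along which $Q_s\to\infty$, $Q_{s+1}>Q_s+\eta$, and $x_{k_s}$ converges to some point $\bar x$. Along this subsequence, all the iterates of the block $I_s$ lie within the distance $\varepsilon_s=\|x_{k_s}-\bar x\|+ce_{k_s}\to0$ of $\bar x$. Let $\Lambda_s$ and $h_s$ be the sum and the maximum of the $\lambda_i$ over $I_s$. By (4.8), $\Lambda_s=O(Q_s)$. By (2.4),

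$$2\eta Q_s\le Q_{s+1}^2-Q_s^2\le2\Lambda_s-\gamma^2h_s^2.$$

Thus $\Lambda_s\ge\eta Q_s$ and $h_s=O(Q_s^{1/2})$. Now (4.7) and (2.11) give

$$\kappa\eta Q_s\le\|p_{k_{s+1}-1}-p_{k_s-1}\|\le C\big(1+\varepsilon_s(Q_s+2/\kappa)+\varepsilon_s\Lambda_s+h_s\big)=o(Q_s).$$

This contradiction proves (4.11).

For every $s$ we therefore have $Q_{s+1}\le\max\{Q+2/\kappa,\,Q_s+\eta\}$, and so $Q_s\le\eta s+O(1)$. By (4.10) and the choice of $\eta$, $e_{k_s}=O(s^{-3})$. For $k\in I_s$, relation (4.9) then gives $ke_k\le k_{s+1}e_{k_s}=O(1/s)$. $\square$

We can now answer the question of Sect. 1.

**Theorem 4.3** *Let $f$ be piecewise smooth. Consider a Wolfe run in which $\{f_k\}$ is bounded below and (1.6) holds. The following statements are equivalent:*

*(a) the angle condition (1.8) holds for some $c>0$ and all $k$;*

*(b) $\Delta_k\to0$ R-linearly;*

*(c) $k\Delta_k\to0$;*

*(d) there are a point $\bar x$ and a constant $\mu>0$ such that $\Delta_k\ge\mu\|x_k-\bar x\|$ for all large $k$.*

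*When they hold, $x_k$ converges R-linearly to a Clarke stationary point, and (1.7) holds for some $c>0$ and all $k$.*

*Proof.* By (1.6) and (2.3), statement (a) means that $\{p_k\}$ is bounded. Lemma 3.1 and (2.3) then give (b), (d) and the final assertions. Clearly (b) implies (c), and (c) implies (a) by Lemma 4.1.

It remains to show that (d) implies (c). This is trivial if some $\Delta_k$ is zero. Otherwise we note that $x_k\to\bar x$, so that (3.4) holds. Lemma 4.2 then applies with $f^*=\bar f$, $z_j=\bar x$, $\rho=L$ and $j_0$ sufficiently large. $\square$

Statement (d) by itself implies (1.6). This follows from Lemma 4.2 if all $\Delta_k$ are positive. If some $\Delta_k$ vanishes, the iterates are eventually constant by (3.1), and the $g_k$ take finitely many values. Consequently, for piecewise smooth $f$, every Wolfe run that converges to a point $\bar x$ near which $f(x)-f(\bar x)\ge\mu\|x-\bar x\|$ does so R-linearly. No convexity is needed for this.

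Under weak convexity, convergence need not be assumed and the minimizers need not be isolated.

**Theorem 4.4** *Suppose that $f$ is piecewise smooth, that $f+\frac\rho2\|\cdot\|^2$ is convex for some $\rho\ge0$, and that the level set $\mathcal L=\{x:f(x)\le f(x_1)\}$ is bounded. Let $f^*$ be the minimum value and $X^*$ the set of minimizers. Assume that, for some $\mu>0$,*

$$(4.12)\quad f(x)-f^*\ge\mu\operatorname{dist}(x,X^*),\quad\text{for all }x\in\mathcal L,$$

$$(4.13)\quad \rho\,(f(x_1)-f^*)<2\mu^2.$$

*Then every Wolfe run from $x_1$ converges R-linearly to a point of $X^*$, and (1.7) and (1.8) hold for some $c>0$ and all $k$.*

*Proof.* If $f_k=f^*$ for some $k$, the iterates are constant from then on, and Theorem 2.2 gives (1.7) and (1.8). Otherwise, let $z_j$ be a point of $X^*$ nearest to $x_j$. The first inequality in (4.5) is (4.12). The second follows from

$$f(z_j)\ge f(x_i)+g_i^T(z_j-x_i)-\frac\rho2\|z_j-x_i\|^2,$$

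which is the subgradient inequality for $f+\frac\rho2\|\cdot\|^2$. Lemma 4.2 with $j_0=1$ shows that (1.6) holds, that $\bar f=f^*$, and that $k\Delta_k\to0$. The result follows from Theorem 4.3. $\square$

For convex $f$, condition (4.13) places no restriction on $x_1$. In general it cannot be relaxed. For $f(x)=|x^2-1|$ we have $\rho=2$ and $\mu=1$, and equality holds in (4.13) at the stationary point $x_1=0$.

The functions $h(F(x))$, where $h$ is convex and piecewise affine and $F$ has a Lipschitz Jacobian, are piecewise smooth and weakly convex. They include nonlinear $\ell_1$ and Chebyshev fitting problems. Instances that satisfy (4.12), such as robust phase retrieval, are discussed in [10].

## 5. Two examples

In both examples $x=(\xi,\zeta)\in R^2$, the steplengths are positive, and $f$ is differentiable at every iterate. The first shows that $o(1/k)$ cannot be replaced by $O(1/k)$ in Theorem 4.3.

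**Example 5.1** *Let $f(x)=|\xi|+\zeta^2/2$ and $\delta\le3/8$. There is a Wolfe run with $1\le\|g_k\|\le\sqrt2$ and $kf_k\to1/8$.*

*Proof.* Let $\zeta_1=1$, and let $\zeta_{k+1}$ be the positive root of

$$(5.1)\quad \zeta_{k+1}=\zeta_k(1-2\zeta_{k+1}^2).$$

Then $\zeta_k$ decreases to zero, and $\zeta_{k+1}/\zeta_k$ increases from $1/2$ to $1$. Put $t_k=4\zeta_k^2\zeta_{k+1}^2$. The ratios $t_{k+1}/t_k$ increase and are less than one, so $\{t_k\}$ is decreasing and convex, with limit zero. By the alternating series test, the numbers

$$\xi_k=\frac12\sum_{j\ge0}(-1)^jt_{k+j}$$

satisfy $\xi_k\ge\xi_{k+1}>0$. Also $\xi_k+\xi_{k+1}=t_k/2$.

With $s_k=(-1)^{k-1}$, define

$$x_k=(s_k\xi_k,\ \zeta_k),\qquad g_k=(s_k,\ \zeta_k),\qquad p_k=-\frac12(s_k,\ 1/\zeta_k).$$

Then $g_k=\nabla f(x_k)$, $p_1=-g_1/\|g_1\|^2$ and $g_k^Tp_k=-1$. From (5.1) one checks that

$$x_{k+1}=x_k+t_kp_k,\qquad p_{k+1}=p_k-g_{k+1},\qquad g_{k+1}^Tp_k=\zeta_{k+1}^2>0.$$

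So (2.2) and (1.5) hold. Condition (1.4) holds because

$$f_k-f_{k+1}\ge\frac{\zeta_k^2-\zeta_{k+1}^2}2=\frac{t_k}4\Big(1+\frac{\zeta_{k+1}}{\zeta_k}\Big)\ge\frac38t_k.$$

Finally, $\zeta_{k+1}^{-2}-\zeta_k^{-2}=2+2\zeta_{k+1}/\zeta_k\to4$. Hence $k\zeta_k^2\to1/4$ and $\xi_k=O(k^{-2})$, which gives $kf_k\to1/8$. $\square$

The second example shows that Theorem 4.4 fails for sharp convex functions in general. It uses the Euclidean norm, which is not piecewise smooth at the origin.

**Example 5.2** *Let $f(x)=\max\{\|x\|,\,2\zeta-3\}$ and $\delta\le1/2$. This convex function satisfies (4.12) with $f^*=0$, $X^*=\{0\}$ and $\mu=1$. From $x_1=(1,4)$ the step $\alpha_1=2$ is admissible, and every Wolfe run that begins in this way satisfies $f_k\ge1/(2\sqrt k)$ for all $k$.*

*Proof.* We have $f_1=5$, $g_1=(0,2)$, $x_2=(1,0)$, $f_2=1$ and $g_2^Td_1=0$, so (1.4) and (1.5) hold at the first step. All later iterates lie in the closed unit disc, near which $f(x)=\|x\|$.

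We claim that $\det(x_k,p_k)=-1/2$ for all $k$. This is true for $k=1$, since $p_1=(0,-1/2)$. If it is true for $k$, then $\det(x_{k+1},p_k)=-1/2$ by (3.1). Thus $x_{k+1}\ne0$ and $g_{k+1}=x_{k+1}/\|x_{k+1}\|$, and the claim for $k+1$ follows from (2.2).

By (2.5) with $\gamma=1$, we have $\|p_k\|\le\sqrt k$. Therefore $f_k\ge\|x_k\|\ge1/(2\|p_k\|)\ge1/(2\sqrt k)$. $\square$

In this example, replace $\|x\|$ by $\max\{|\xi|,|\zeta|,g_2^Tx,\dots,g_N^Tx\}$. The first $N$ iterates, values and gradients are unchanged. The new function is convex and piecewise affine, with Lipschitz constant $2$ and with $\mu=1/\sqrt2$. Since $N$ is arbitrary, the bound (3.6) with $j=1$ cannot hold with an $M$ that depends only on these two constants, $n$, $\delta$ and $\sigma$. Some further dependence on the pieces, as in (3.7), is necessary.

## 6. Conclusions

For piecewise affine functions, the self-adjusting property of [8] extends from sufficient descent at most iterations to the angle condition at all of them. With the standard Wolfe line search, this gives R-linear convergence to a Clarke stationary point whenever the values are bounded below. For piecewise smooth functions, under (1.6) and with values bounded below, the angle condition is equivalent to R-linear convergence, and without it the values cannot converge at the rate $o(1/k)$.

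Our rates count iterations, not the function evaluations made inside the line search. The constant $K$ is exponential in $n$, and we do not know whether the constant in (3.7) can be replaced by one that is polynomial in $n$, $\chi$ and $\bar\gamma/\gamma$.
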